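# Multi-Module Capacitated Lot-Sizing without Backlogging Is Polynomial for Two Module Sizes and NP-Hard for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the complexity of the multi-module capacitated lot-sizing problem without backlogging for every fixed number $n$ of module sizes. The capacity of each period is a nonnegative integer combination of the $n$ sizes, the costs are linear and time-varying, and the data are encoded in binary. Pochet and Wolsey (Math of OR 18: 767-785, 1993) solved the case $n=1$ in polynomial time. We give a polynomial time algorithm, with a large exponent, for $n=2$. It needs no divisibility assumption, and it allows time-varying upper bounds on the inventories and on the numbers of modules. Consequently, all facets of the two-module convex hull can be separated and recognized in polynomial time. For every fixed $n\ge 3$, we prove that the problem is NP-hard and that every 0-1 knapsack polytope is affinely isomorphic to a face of the convex hull of some instance.

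*Keywords.* lot-sizing; multi-module capacities; computational complexity; separation; Diophantine approximation; mixed integer programming

## 1. Introduction

Production and transportation capacity is often acquired in modules of a few standard sizes, such as trucks or containers. The multi-module capacitated lot-sizing (MMLS) problem is the basic single-item model of this situation. Its polyhedral study has produced increasingly general families of valid inequalities [4, 10, 21, 23], and Bansal [3] gave sufficient conditions under which several of them define facets.

Behind this work lies the question of whether the convex hull is tractable at all. By the equivalence of optimization and separation [9], a complete family of efficiently separable inequalities exists exactly when linear optimization over the model is polynomial. This is known to be the case for one module size. To the best of our knowledge, the question was open for every fixed number of sizes greater than one, including the two-module case used in the computational study [4]. In this paper, we answer it for the problem without backlogging.

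### 1.1 Literature review and contributions of this paper

Let $P=\{1,\dots,m\}$ be the set of periods, $d_p$ the demand in period $p$, and $\alpha_1,\dots,\alpha_n>0$ the module sizes. The MMLS problem without backlogging (MMLS-WB) is

$$\min\Big\{h_0s_0+\sum_{p\in P}\Big(c_px_p+h_ps_p+\sum_{t=1}^n f_p^tz_p^t\Big):(z,x,s)\in X^{MML}\Big\},$$

where $X^{MML}$ is the set of $(z,x,s)\in\mathbb Z_+^{m\times n}\times\mathbb R_+^m\times\mathbb R_+^{m+1}$ such that

$$s_{p-1}+x_p=d_p+s_p,\qquad x_p\le\sum_{t=1}^n\alpha_tz_p^t,\qquad p\in P. \tag{1}$$

The variables $x_p$, $s_p$ and $z_p^t$ are the production, the closing inventory and the number of modules of size $\alpha_t$ in period $p$. All data are rational and encoded in binary. Our positive results also allow the bounds

$$z_p^t\le\bar z_p^t,\qquad s_p\le\bar s_p, \tag{2}$$

any of which may be infinite.

For $n=1$, Pochet and Wolsey [21] give a polynomial algorithm and introduce the $(k,l,S,I)$ inequalities, which can be derived by the mixing procedure of Günlük and Pochet [10]. Sanjeevi and Kianfar [23] introduce MMLS-WB and extend these inequalities to it. Bansal and Kianfar [4] generalize them to the $n$-step $(k,l,S,C)$ cycle inequalities. The multi-module inequalities, and the facet results of [3], assume the $n$-step mixed integer rounding (MIR) conditions on the data.

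In another direction, Jaruphongsa et al. [13] and Akbalik and Rapine [2] study replenishment by several transportation modes, with an additional fixed cost per order. They obtain polynomial algorithms in special cases, notably for two modes when one batch size divides the other. When $n$ is part of the input, a single period already contains the integer knapsack problem. Kulkarni and Bansal [16] solve in $O(m^{2n+3})$ time the variant in which each module is used at most once per period. Related algorithms handle a fixed number of capacity levels or cost breakpoints [15, 19, 20]. The algorithms of [15, 16, 19, 20] enumerate how often each size has been used. In MMLS-WB these counts can be exponential in the input length, so such an enumeration takes only pseudo-polynomial time.

In this paper, we prove that MMLS-WB with $n=2$ is solvable in polynomial time for arbitrary sizes, arbitrary linear costs and arbitrary bounds (2) (Theorem 5). It follows that one can separate over the entire two-module convex hull, and decide whether any given inequality defines a facet, in polynomial time (Corollary 1). We then show that for every fixed $n\ge3$ the problem is NP-hard even without (2), and that its faces include all 0-1 knapsack polytopes (Theorem 6). Thus the general integer model differs from the binary model of [16], which is polynomial for every fixed $n$.

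Our algorithm uses several classical ideas. The first is the decomposition into regeneration intervals [8, 18]. Classifying slacks by powers of two goes back to Hayes and Larman [11]. Our proximity argument is in the style of Cook et al. [6], and the tree in our analysis is a Cartesian tree [24]. Knapsack problems with few item sizes reduce to integer programming in fixed dimension [7], but that reduction does not handle a growing number of nested constraints. The main new step is a proximity result that holds at each scale of rational approximation to $\alpha_1/\alpha_2$ (Lemmas 3 and 4).

### 1.2 Organization of this paper

Section 2 states the known results that we use. Section 3 presents the algorithm for two module sizes and its polyhedral consequences. Section 4 treats three or more sizes, and Section 5 lists some open questions.

## 2. Necessary Background

### 2.1 Network flows

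A *flow polytope* is the set of real flows with given node balances and finite arc bounds. Cycles are simple and may traverse arcs in either direction.

**Theorem 1** ([1]). *Consider a flow polytope on a network with $r$ arcs.*

*(i) At a vertex, the arcs whose flows lie strictly between their bounds contain no cycle.*

*(ii) If $\varphi$ and $\varphi'$ are in the polytope, then $\varphi'-\varphi=\sum_i\mu_i\chi_i$ with at most $r$ terms. Here $\mu_i>0$, and $\chi_i$ is the signed incidence vector of a cycle whose nonzero entries have the same signs as in $\varphi'-\varphi$. In particular, $\varphi+\sum_i\mu_i'\chi_i$ is in the polytope whenever $0\le\mu_i'\le\mu_i$ for all $i$.*

### 2.2 Mixed integer programming

**Theorem 2** ([5, 17]). *The following are solvable in polynomial time: linear programs, integer programs with two variables, and integer programs in which every constraint bounds a sum of consecutive variables.*

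**Theorem 3** ([5, Section 4.8]). *The convex hull of the feasible set of a rational mixed integer program with nonnegative variables is a polyhedron whose vertices and extreme rays have polynomial size. If it is nonempty, it has the same recession cone as the linear relaxation.*

### 2.3 Optimization and separation

**Theorem 4** ([9, Chapter 6]). *For a class of rational polyhedra generated by points and rays of polynomial size, linear optimization is polynomial if and only if separation is. In that case, one can compute the affine hull in polynomial time. Given a point of the affine hull outside the polyhedron, one can also find a violated facet-defining inequality in polynomial time.*

## 3. Two-Module Capacitated Lot-Sizing Problem without Backlogging

In this section, we write $a=\alpha_1$ and $b=\alpha_2$, assume $a\ge b$, and prove our main result.

**Theorem 5.** *For $n=2$, MMLS-WB with arbitrary linear costs and arbitrary bounds (2) can be solved in time polynomial in the binary length of the input.*

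The following example shows that no short list of inventory levels, chosen independently of the costs, can lead to such an algorithm.

**Example 1.** Let $b=2^m$, $a=b+1$ and $d_p=2^{p-1}b$. If $s_0=0$, then periods $1,\dots,p$ need at least $2^p-1$ modules. Consider the face on which $s_0=0$, these $m$ inequalities are tight, and all modules are full. On this face $z_p^1+z_p^2=2^{p-1}$ and $s_p=s_{p-1}+z_p^1$. It is therefore a copy of the box $0\le z_p^1\le2^{p-1}$, $p\in P$, and its vertices have $2^m$ different values of $s_m$. □

Our approach is as follows. If the inventories in an interval stay away from their bounds, then many modules of one size can be exchanged for nearly the same capacity of the other size. This locates the optimal solution up to the size of the exchange, except in at most one direction. A smaller inventory slack requires a larger exchange, but it also determines the total output more precisely. These two effects balance, and only polynomially many pairs of module counts remain.

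### 3.1 Reduction to a block problem

The *block problem* is defined on a network with a source and one node for each period $1,\dots,m$. It has three kinds of arcs.

- Each period receives two *module arcs* from the source, one in a set $A$ and one in a set $B$. We put $E=A\cup B$.
- One period $\pi$ also receives the *partial arc* $y$ from the source.
- The *inventory arc* $s_p$ goes from period $p$ to period $p+1$. The arc $s_0$ starts at the source, and $s_m$ ends there.

The data are positive integers $a\ge b$, integer demands $d_p$ of any sign, costs $w_e$ for $e\in E$, and integer capacities $u(e)\ge0$ for all arcs. We require that $u(s_0)=u(s_m)=0$, that $u(y)\le a$, and that the capacities are multiples of $a$ on $A$ and of $b$ on $B$.

A flow $\varphi$ is *feasible* if the net inflow at each period $p$ is $d_p$ and

$$0\le\varphi\le u,\qquad\varphi(e)\in a\mathbb Z\ \ (e\in A),\qquad\varphi(e)\in b\mathbb Z\ \ (e\in B).$$

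The goal is to minimize $\sum_{e\in E}w_e\varphi(e)$. The flows on $y$ and on the inventory arcs are affine functions of the flows on $E$, and every feasible flow is integral.

**Lemma 1.** *Theorem 5 holds if the block problem is solvable in polynomial time.*

*Proof.* By Theorem 3, a feasible instance is unbounded exactly when its linear relaxation is. By the same theorem, we can make all bounds (2) finite without changing feasibility or a finite optimal value. We round $\bar z$ down and scale so that $a,b,d,\bar s$ are integral.

Add a first period with zero demand, whose production plays the role of $s_0$, and a last period with demand $\bar s_m$. Give both periods zero production costs and sufficiently many free modules. We can then fix the initial and final inventories to zero. If $f_p^t<0$, we replace it by zero and raise $z_p^t$ to $\bar z_p^t$ afterwards. Hence we may assume $f\ge0$.

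Take an optimal $z$, give every installed module its own arc, and choose an optimal vertex of the resulting flow polytope. Remove the empty modules, which does not increase the cost. By Theorem 1(i), any two partially loaded modules are separated by an inventory that is at one of its bounds.

An optimal solution is therefore given by a shortest path in an acyclic graph with nodes $(p,\beta)$, where $\beta\in\{0,\bar s_p\}$. The length of the arc from $(k,\beta)$ to $(l,\beta')$ is the least cost of periods $k+1,\dots,l$ when $s_k=\beta$, $s_l=\beta'$, and all installed modules except at most one are full.

To compute this length, enumerate the period $\pi$ and the size of the exceptional module. Pay for this module, reduce the corresponding bound $\bar z_\pi^t\ge1$ by one, and let $y$ carry its load. The choice of no exceptional module is represented by $u(y)=0$. The module arcs carry the output of the full modules. Finally, absorb $\beta$ and $\beta'$ into the demands, and use the balance equations to move all costs onto $E$. This gives $O(m^3)$ block problems in total. □

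Let $U=\max\{2ab,\max_eu(e)\}$. Scale $w$ to be integral, number the module arcs $1,\dots,2m$, and replace $w_e$ by $(2U+1)^{2m}w_e+(2U+1)^{e-1}$. A flow that is optimal for the new costs is optimal for the old ones, and

$$w\cdot v\ne0\quad\text{for every nonzero }v\in\mathbb Z^E\text{ with }\|v\|_\infty\le U. \tag{3}$$

Our algorithm returns only feasible flows. In its analysis we may therefore assume that the block problem is feasible. By (3), it then has a unique optimal flow $\varphi^*$.

### 3.2 Structure of the optimal flow

**Scales.** The set of *scales* is $\mathcal D=\{0\}\cup\{2^i/4:i\in\mathbb Z_+,\ 2^i\le b\}$. For an integer $\varepsilon\in[0,b]$, let $\delta(\varepsilon)$ be the largest scale not exceeding $\varepsilon/4$. Then

$$4\delta(\varepsilon)\le\varepsilon\le8\delta(\varepsilon). \tag{4}$$

For $\delta\in\mathcal D$, let $G_\delta$ be the smallest positive multiple of $a$ within distance $\delta$ of a multiple of $b$. Let $G'_\delta$ be that multiple of $b$. Both can be computed by Theorem 2. We have $a\le G_\delta\le ab$ and $0<G'_\delta\le2G_\delta$, and $G_\delta$ is nonincreasing in $\delta$. We write $G$ and $G'$ when the scale is clear.

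**Lemma 2.** *Let $\delta\in\mathcal D$, let $K$ be a positive integer, and let $V_0,W_0\in\mathbb Q$. At most $48(2K+1)$ points $(V,V')\in a\mathbb Z\times b\mathbb Z$ satisfy*

$$|V-V_0|\le KG_\delta,\qquad|V+V'-W_0|\le24\delta. \tag{5}$$

*They can be listed in time polynomial in $K$ and the input length.*

*Proof.* Cover the range of $V$ by $2K+1$ half-open intervals of length $G$. Cover the range of $V+V'$ by 48 closed intervals of length $\delta$. Suppose two points in one of the resulting cells differ by $(\Delta,\Delta')$. Then $|\Delta|<G$ and $|\Delta+\Delta'|\le\delta$. The minimality of $G$ gives $\Delta=0$, and then $|\Delta'|\le\delta<b$ gives $\Delta'=0$. So each cell contains at most one point, which can be found by an integer program with two variables. □

**Intervals and pairs.** For an interval $J=(k,l]=\{k+1,\dots,l\}$, let $E(J)$ be its set of module arcs and $d(J)$ its total demand. Its *interior arcs* are $s_{k+1},\dots,s_{l-1}$. Its *boundary arcs* are $s_k$, $s_l$ and, if $\pi\in J$, the arc $y$. The module, interior and boundary arcs together are the *arcs of $J$*.

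A *plan* for $J$ is a vector $v$ on $E(J)$ whose entries are multiples of $a$ on $A$ and of $b$ on $B$. Its *total* is

$$T(v)=\Big(\sum_{e\in A\cap E(J)}v(e),\ \sum_{e\in B\cap E(J)}v(e)\Big).$$

The restriction of $\varphi^*$ to $E(J)$ is denoted by $\varphi^*_J$.

For $i,j\in E\cup\{y\}$, let $\chi_{ij}$ be the circulation that lowers the flow on $i$ by one, raises the flow on $j$ by one, and adjusts the inventory arcs between their periods. We put $\chi_{ii}=0$. A *pair* of $J$ is a set $Q=\{q,q'\}\subseteq E(J)$ with $q\in A$ and $q'\in B$. We denote the support of $\chi_{qq'}$ by $C(Q)$, and define the reduced costs

$$\rho_Q(e)=w_e-w_q\ \ (e\in A),\qquad\rho_Q(e)=w_e-w_{q'}\ \ (e\in B).$$

**Frames.** A *frame* consists of an interval $J=(k,l]$, a scale $\delta$, a pair $Q$ of $J$, and numbers $\beta_k\in\{0,u(s_k)\}$ and $\beta_l\in\{0,u(s_l)\}$. Let $\Pi$ be the set of real vectors $\varphi$ on the arcs of $J$ that satisfy the balance equations of $J$, the bounds $0\le\varphi\le u$, and

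$$|\varphi(s_k)-\beta_k|\le b,\qquad|\varphi(s_l)-\beta_l|\le b.$$

If we attach the outer ends of $s_k$ and $s_l$ to the source, then $\Pi$ is a flow polytope with at most $3m+2\le5m$ arcs. We discard the frames for which $\Pi$ is empty. For each remaining frame, put

$$\hat w_e=G\rho_Q(e)\ \ (e\in A),\qquad\hat w_e=G'\rho_Q(e)\ \ (e\in B),$$

and $\hat w_e=0$ on the other arcs. Compute a vertex $\xi$ of $\Pi$ that minimizes $\hat w$, and the endpoints of the possibly degenerate segment

$$\Sigma=\Pi\cap\{\xi+\theta\chi_{qq'}:\theta\in\mathbb R\}.$$

There are $O(m^4|\mathcal D|)$ frames, so this takes polynomial time.

The next three notions depend on $\varphi^*$ and are used only in the analysis.

- The *slack* of an arc is $\sigma(e)=\min\{\varphi^*(e),u(e)-\varphi^*(e)\}$.
- A scale $\delta$ is *admissible* for $J=(k,l]$ if $\sigma(s_k),\sigma(s_l)\le b$ and every interior arc has slack at least $4\delta$.
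- A pair $Q$ is *$\delta$-loose* if every arc of $C(Q)$ has slack at least $60m^2G_\delta$.

**Lemma 3.** *Let $\delta$ be admissible for $J$. There is a frame with interval $J$, scale $\delta$ and some pair $Q$ such that:*

*(i) some $\eta\in\Sigma$ satisfies $|\eta(e)-\varphi^*(e)|\le15mG$ on all arcs of $J$;*

*(ii) no pair of $J$ other than $Q$ is $\delta$-loose;*

*(iii) if $\pi\in J$ and $\sigma(y)\ge4\delta$, then $Q$ is not $\delta$-loose either.*

*Proof.* Let $\mathcal R$ consist of all $(i,j)$, with $i$ and $j$ distinct arcs of $E(J)$, such that $0\le\varphi^*+3G\chi_{ij}\le u$. We first choose $Q$ so that

$$\hat w_i\le\hat w_j\quad\text{for all }(i,j)\in\mathcal R. \tag{6}$$

If $i,j\in A$, then $\varphi^*+a\chi_{ij}$ is feasible. Hence $w_i\le w_j$, and (6) holds for any $Q$. The same argument with $b$ applies to $i,j\in B$.

For $i\in A$ and $i'\in B$, put $\lambda(i,i')=G'w_{i'}-Gw_i$. Suppose that $(i,i')\in\mathcal R$ and $(j',j)\in\mathcal R$, where $i,j\in A$ and $i',j'\in B$. Consider

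$$\varphi=\varphi^*+G\chi_{ii'}+G\chi_{j'j}+(G'-G)\chi_{j'i'}.$$

On the module arcs, this moves $G$ units from $i$ to $j$ and $G'$ units from $j'$ to $i'$. It preserves divisibility, and it respects the bounds of these arcs by the definition of $\mathcal R$. Moreover, $\varphi$ is the average of

$$\varphi^*+3G\chi_{ii'},\qquad\varphi^*+3G\chi_{j'j},\qquad\varphi^*+3(G'-G)\chi_{j'i'}.$$

Each of these satisfies the inventory bounds, the third because $|G'-G|\le\delta$ and $\delta$ is admissible. So $\varphi$ is feasible. Comparing its cost with that of $\varphi^*$ gives $\lambda(j,j')\le\lambda(i,i')$.

Consequently, there is a pair $Q=\{q,q'\}$ with

$$\lambda(j,j')\le\lambda(q,q')\le\lambda(i,i')$$

for all $(i,i')\in\mathcal R\cap(A\times B)$ and all $(j',j)\in\mathcal R\cap(B\times A)$. Indeed, take a minimizer of $\lambda(i,i')$ over the first set. If that set is empty, take a maximizer of $\lambda(j,j')$ over the second. If both are empty, take any pair. Since $\hat w_{i'}-\hat w_i=\lambda(i,i')-\lambda(q,q')$ for all $i\in A$ and $i'\in B$, this proves (6). By (3), distinct module arcs $i,j$ satisfy

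$$\hat w_i=\hat w_j\quad\text{only if}\quad\{i,j\}=Q. \tag{7}$$

Let $\beta_k$ and $\beta_l$ be the bounds nearest to $\varphi^*(s_k)$ and $\varphi^*(s_l)$. The restriction of $\varphi^*$ to the arcs of $J$ then lies in $\Pi$. Decompose $\xi-\varphi^*$ on these arcs by Theorem 1(ii), and let $\mu\chi$ be one of the at most $5m$ terms. Since $\xi-\mu\chi\in\Pi$, we have $\hat w\cdot\chi\le0$.

Suppose that $\mu\ge3G$. On $\Pi$, the flow on a boundary arc varies by at most $a\le G$, so $\chi$ contains no boundary arc. Thus $\chi=\chi_{ij}$ for two module arcs $i,j$, and $(i,j)\in\mathcal R$. Now (6) and (7) give $\{i,j\}=Q$.

Let $\eta$ be obtained from $\xi$ by subtracting all terms with $\chi=\pm\chi_{qq'}$. Then $\eta\in\Sigma$, and $\eta-\varphi^*$ is a sum of at most $5m$ terms with $\mu<3G$. This proves (i).

Both orderings of a $\delta$-loose pair belong to $\mathcal R$, so (ii) follows from (6) and (7).

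For (iii), consider $\psi=G\chi_{qq'}+(G'-G)\chi_{yq'}$. It has $\psi(q)=-G$ and $\psi(q')=G'$. Its entries are at most $2G$ in absolute value on $C(Q)$. Its other nonzero entries are at most $\delta$ in absolute value and lie on $y$ or on interior arcs. If $Q$ were $\delta$-loose, both $\varphi^*+\psi$ and $\varphi^*-\psi$ would be feasible, contradicting the uniqueness of $\varphi^*$. □

**Lists of totals.** For an interval $J'=(k',l']$, let $\mathcal L(J')$ be the union of the sets (5), with $K=90m^3$, over the following choices.

- Choose a frame whose interval contains $J'$, and an endpoint $\zeta$ of its segment. Use the scale of this frame, and put $V_0=\sum_{e\in A\cap E(J')}\zeta(e)$.
- Choose $\beta(e)\in\{0,u(e)\}$ for each boundary arc $e$ of $J'$. Put $W_0=d(J')+\beta(s_{l'})-\beta(s_{k'})-\beta(y)$, omitting the last term if $\pi\notin J'$.

By Lemma 2, $\mathcal L(J')$ has $O(m^7|\mathcal D|)$ elements and is computable in polynomial time.

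**Lemma 4.** *Let $\delta$ be admissible for $J$, and let $J'\subseteq J$ be an interval whose boundary arcs have slack at most $8\delta$. If $E(J')$ contains no arc of a $\delta$-loose pair of $J$, then $T(\varphi^*_{J'})\in\mathcal L(J')$.*

*Proof.* Take the frame and the point $\eta$ of Lemma 3. We claim that some endpoint $\zeta$ of $\Sigma$ is within $90m^2G$ of $\varphi^*$ on each arc of $E(J')$.

If $Q$ is $\delta$-loose, all points of $\Sigma$ agree on $E(J')$, and the claim follows from Lemma 3(i). Otherwise, some $e\in C(Q)$ has slack less than $60m^2G$, so $\eta(e)$ is within $75m^2G$ of a bound. Since $\chi_{qq'}(e)=\pm1$, one endpoint of $\Sigma$ equals $\eta+\theta\chi_{qq'}$ with $|\theta|\le75m^2G$. This proves the claim.

Summing over at most $m$ arcs of $A$ gives the first inequality of (5). The second follows from the balance equations of $J'$ when each $\beta(e)$ is the bound nearest to $\varphi^*(e)$. □

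### 3.3 Algorithm for the block problem

The algorithm keeps polynomially many plans for each interval. It selects them by tests, which are designed so that a passing plan can replace the corresponding part of $\varphi^*$.

An *estimate* for $J=(k,l]$ consists of a scale $\delta$ and one number for each boundary arc $e$, of the form $\beta+i\delta$ with $\beta\in\{0,u(e)\}$ and $i\in\{-8,\dots,8\}$. We denote these numbers by $\hat s_k$, $\hat s_l$ and $\hat y$. Each interval has $O(|\mathcal D|)$ estimates.

Given an estimate and a plan $v$, let $\Delta_\tau$ be the sum of the two entries of $v$ in period $\tau$, minus $d_\tau$, plus $\hat y$ if $\tau=\pi$. The forward and backward inventories are

$$\overrightarrow{s}_p=\hat s_k+\sum_{\tau=k+1}^{p}\Delta_\tau,\qquad\overleftarrow{s}_p=\hat s_l-\sum_{\tau=p+1}^{l}\Delta_\tau.$$

A value computed for an arc $e$ is *safe* if it lies in $[2\delta,u(e)-2\delta]$.

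A *test* consists of conditions on $v$ and a score. For every estimate we define the following tests.

**Type I**, one for each $T\in\mathcal L(J)$. The conditions are that $0\le v\le u$, that $T(v)=T$, and that $\overrightarrow{s}_p$ is safe for $k<p<l$. The score is $w\cdot v$.

**Type II**, one for each frame with interval $J$ and scale $\delta$. Let $p_1\le p_2$ be the periods of the two arcs of its pair $Q$. The conditions are that

$$0\le v(e)\le u(e)\quad\text{and}\quad|v(e)-\xi(e)|\le15mG\qquad\text{for }e\in E(J)\setminus Q,$$

that $\overrightarrow{s}_p$ is safe for $k<p<p_1$, and that $\overleftarrow{s}_p$ is safe for $p_2\le p<l$. The score is $\rho_Q\cdot v$. Neither the conditions nor the score depend on the entries of $v$ on $Q$.

**Type III**, one test if $\pi\in J$. The conditions are that $0\le v\le u$, that $\overrightarrow{s}_p$ is safe for $k<p<\pi$, that $\overleftarrow{s}_p$ is safe for $\pi\le p<l$, and that

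$$d(J)+\hat s_l-\hat s_k-\sum_{e\in E(J)}v(e)$$

is safe for the arc $y$. The score is $w\cdot v$. This test does not involve $\hat y$.

Each test has at most one *seed*, a plan constructed as follows. First we fix its entries on $B$.

- For type I, fill the arcs of $B\cap E(J)$ in order of increasing $w_e$ until their sum is the second coordinate of $T$.
- For type II, put $v(e)=u(e)$ if $w_e<w_{q'}$, and $v(e)=0$ otherwise. Also put $v(q)=0$.
- For type III, put $v(e)=u(e)$ if $w_e<0$, and $v(e)=0$ otherwise.

The seed is a plan of least score among the passing plans with these entries, if there is one. Every remaining condition bounds a sum of consecutive integer variables $v(e)/a$, $e\in A$. Hence the seed can be computed by Theorem 2.

**Algorithm 1.** Process the intervals $J=(k,l]$ in order of increasing length.

1. Form the *pool* of $J$. It consists of the seeds of all tests for $J$, and all concatenations of a plan in $\mathcal W((k,p])$ with a plan in $\mathcal W((p,l])$ for $k<p<l$.
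2. For each test that some plan in the pool passes, select a passing plan of least score from the pool. Call it the *winner* of the test. In a type II winner, set the two entries on $Q$ to zero.
3. Let $\mathcal W(J)$ contain all winners. For each type II winner and each $T\in\mathcal L(J)$, also include the plan that has total $T$ and agrees with the winner outside $Q$.

Return the cheapest plan in $\mathcal W((0,m])$ that defines a feasible flow. If there is none, report infeasibility.

Each interval has $O(m^7|\mathcal D|^2)$ tests, and $|\mathcal W(J)|=O(m^9|\mathcal D|^2)$, where $|\mathcal D|\le2+\log_2b$. Winners satisfy $0\le v\le u$, so all stored numbers have polynomial size. Algorithm 1 therefore runs in polynomial time.

### 3.4 Correctness of the algorithm

For an interval $J=(k,l]$, put

$$\varepsilon(J)=\min\big(\{b\}\cup\{\sigma(s_p):k<p<l\}\big),\qquad\delta_J=\delta(\varepsilon(J)).$$

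We define a binary tree of intervals with root $(0,m]$. A node $J$ with $\varepsilon(J)=b$ is a leaf. Any other node has children $(k,p]$ and $(p,l]$, where $s_p$ is an interior arc with slack $\varepsilon(J)$.

The function $\varepsilon$ does not decrease from a node to its children, and $\sigma(s_0)=\sigma(s_m)=0$. By induction and (4), every node satisfies

$$\sigma(s_k),\ \sigma(s_l)\le\varepsilon(J)\le8\delta_J, \tag{8}$$

and $\delta_J$ is admissible for $J$.

A node has *type III* if $\pi\in J$ and $\sigma(y)\ge\varepsilon(J)$. Otherwise, it has *type II* if it has a $\delta_J$-loose pair, and *type I* if it does not. By Lemma 3, the loose pair of a type II node is unique, and a type III node has none. At nodes of types I and II, all boundary arcs have slack at most $\varepsilon(J)$.

A plan for a node of type I or III is *correct* if it equals $\varphi^*_J$. A plan for a node of type II is *correct* if it agrees with $\varphi^*_J$ outside the loose pair.

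**Lemma 5.** *For every node $J$, there is a test of the same type as $J$ such that:*

*(i) every correct plan passes and has the same score as $\varphi^*_J$;*

*(ii) every passing plan whose score is at most that of $\varphi^*_J$ is correct;*

*(iii) if $J$ is a leaf, the seed exists and is correct.*

*For type II, the pair of this test is the loose pair of $J$.*

*Proof.* Let $\delta=\delta_J$. By (8), we can choose an estimate with scale $\delta$ that is within $\delta$ of $\varphi^*$ on $s_k$ and $s_l$. For types I and II with $\pi\in J$, we can also choose it within $\delta$ of $\varphi^*$ on $y$. For type I, use $T=T(\varphi^*_J)$, which belongs to $\mathcal L(J)$ by Lemma 4. For type II, use the frame of Lemma 3, whose pair $Q$ is the loose pair.

Each value that the test requires to be safe involves at most two estimated numbers. When it is computed from $\varphi^*_J$, it therefore differs by at most $2\delta$ from the flow of $\varphi^*$ on that arc. The arc has slack at least $4\delta$, so the value is safe. For type II, the conditions involving $\xi$ follow from Lemma 3(i), because $\eta$ and $\xi$ agree on $E(J)\setminus Q$. This proves (i).

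For (ii), let $v$ be a passing plan. For type II, first reset its entries on $Q$ so that $T(v)=T(\varphi^*_J)$. Obtain $\varphi$ from $\varphi^*$ by putting $v$ on $E(J)$ and recomputing the flows on the interior arcs. For type III, also recompute the flow on $y$. All balance equations hold, with every other flow unchanged.

As before, each value that the test requires to be safe is within $2\delta$ of the corresponding flow of $\varphi$. Hence $\varphi$ satisfies all bounds, except possibly those on $C(Q)$ for type II. In that case,

$$\varphi-\varphi^*=\sum_{e\in E(J)\setminus Q}\big(v(e)-\varphi^*(e)\big)\chi_{q(e)e},$$

where $q(e)=q$ for $e\in A$ and $q(e)=q'$ for $e\in B$. There are at most $2m$ coefficients, each at most $30mG$ in absolute value. So no flow changes by more than $60m^2G$, and the bounds on $C(Q)$ hold because $Q$ is loose.

Thus $\varphi$ is feasible. For each type, the cost of $\varphi$ minus the cost of $\varphi^*$ equals the score of $v$ minus the score of $\varphi^*_J$. The uniqueness of $\varphi^*$ proves (ii).

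For (iii), let $J$ be a leaf, so that all interior arcs have slack at least $b$. Then $b$ units can be moved between any two arcs of $B\cap E(J)$ whenever their own bounds permit it. By optimality, $\varphi^*$ fills these arcs in order of increasing cost. This is the seed rule for type I.

For type II, we also have $0<\varphi^*(q')<u(q')$. So the cheaper arcs of $B\cap E(J)$ are full and the more expensive ones are empty. For type III, we have $\sigma(y)\ge b$, so $b$ units can be moved to or from $y$, which has no cost. The arcs of $B\cap E(J)$ with $w_e<0$ are then full, and those with $w_e>0$ are empty. By (3), no $w_e$ is zero.

In each case, some correct plan has the entries prescribed for the seed. Now (iii) follows from (i) and (ii). □

**Lemma 6.** *For every node $J=(k,l]$:*

*(i) the test of Lemma 5 has a correct winner;*

*(ii) if $T(\varphi^*_J)\in\mathcal L(J)$, then $\varphi^*_J\in\mathcal W(J)$;*

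*(iii) if $\pi\in J$ and $\sigma(y)\ge\max\{\sigma(s_k),\sigma(s_l)\}$, then $\varphi^*_J\in\mathcal W(J)$.*

*Proof.* We first show that (i) implies (ii) and (iii) at the same node. Statement (ii) follows from Step 3 of the algorithm. Statement (iii) is immediate for type III. For the other types, $\sigma(y)<\varepsilon(J)$, so $\delta'=\delta(\sigma(y))$ is admissible for $J$. By Lemma 3, $J$ has no $\delta'$-loose pair. All its boundary arcs have slack at most $\sigma(y)\le8\delta'$. Lemma 4 gives $T(\varphi^*_J)\in\mathcal L(J)$, and (ii) applies.

We prove (i) by induction from the leaves. By Lemma 5, it suffices to show that the pool of $J$ contains a correct plan. For a leaf, this is Lemma 5(iii). Otherwise, let $J'$ and $J''$ be the children of $J$, in either order, and let $\delta=\delta_J$. The inventory arcs at the ends of both children have slack at most $\varepsilon(J)\le8\delta$.

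*Type I.* Lemma 4 applies to $J'$ and $J''$ as subintervals of $J$. By (ii), $\varphi^*_{J'}\in\mathcal W(J')$ and $\varphi^*_{J''}\in\mathcal W(J'')$. Their concatenation is in the pool.

*Type II.* The arc separating the children has slack less than $b\le G$, so it does not belong to $C(Q)$. Hence the loose pair $Q$ is a pair of one child, say $J'$. Lemma 4 and (ii) give $\varphi^*_{J''}\in\mathcal W(J'')$. Since $\delta_{J'}\ge\delta$, we have $G_{\delta_{J'}}\le G_\delta$, and $Q$ is $\delta_{J'}$-loose. Therefore $J'$ has type II with the same pair. By (i), $\mathcal W(J')$ contains a plan that agrees with $\varphi^*_{J'}$ outside $Q$. Its concatenation with $\varphi^*_{J''}$ is correct for $J$.

*Type III.* Say $\pi\in J'$. Since $\sigma(y)\ge\varepsilon(J)$, statement (iii) gives $\varphi^*_{J'}\in\mathcal W(J')$. Since $J$ has no $\delta$-loose pair, Lemma 4 and (ii) give $\varphi^*_{J''}\in\mathcal W(J'')$. Their concatenation is in the pool. □

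*Proof of Theorem 5.* The root satisfies the hypothesis of Lemma 6(iii), because $\sigma(s_0)=\sigma(s_m)=0$. Hence Algorithm 1 finds $\varphi^*$, and Lemma 1 completes the proof. □

### 3.5 Facets for the two-module problem

**Corollary 1.** *Let $n=2$, with or without the bounds (2). The following can be done in polynomial time.*

*(i) Given a rational point in the affine hull of $X^{MML}$, either certify that it lies in $\operatorname{conv}(X^{MML})$ or find a violated facet-defining inequality.*

*(ii) Given a rational inequality, decide whether it is valid and whether it defines a facet of $\operatorname{conv}(X^{MML})$.*

*Proof.* Part (i) follows from Theorems 3, 4 and 5. For (ii), validity is decided by one optimization. The face defined by a valid inequality is the intersection of the convex hull with a hyperplane, so it also has a polynomial separation algorithm. By Theorem 4, we can compute and compare the two dimensions. □

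**Remark 1.** The block problem includes every integer program with a linear objective and constraints

$$L_p\le\sum_{j\le p}\gamma_jz_j\le U_p,\qquad0\le z_p\le\bar z_p,\qquad p=1,\dots,m,$$

where the data are integral and $\gamma_j\in\{a,b\}$. To see this, let $s_p$ carry $\sum_{j\le p}\gamma_jz_j-L_p$. Then add a last period with demand $U_m-L_m$, a large module arc of $A$ with zero cost, and the partial arc with $u(y)=a$.

In particular, the weighted number of tardy jobs on one machine can be minimized in polynomial time when there are two processing times and arbitrarily many job types, with multiplicities encoded in binary. The algorithm of [12] for a fixed number of processing times is polynomial in the number of individual jobs.

## 4. Lot-Sizing with Three or More Module Sizes

In this section, we fix $n\ge3$ and do not use the bounds (2). Let $\omega_1,\dots,\omega_r$ and $W$ be positive integers with $W\le N:=\sum_p\omega_p$. Put $M=N(N+1)$ and $\kappa_p=N+1-\omega_p\in[1,N]$. We consider the instance with $m=r+1$ periods and

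$$(\alpha_1,\alpha_2,\alpha_3)=\big(M(N+1),\ MN,\ M+1\big),\qquad d_p=MN\kappa_p\ \ (p\le r),\qquad d_m=W.$$

Any further module sizes are arbitrary positive integers. We call $z\in\mathbb Z_+^{m\times n}$ *sufficient* if, for every $p$, the capacity of periods $1,\dots,p$ is at least their demand.

Let $g_0(z)$ be the sum of all $z_p^t$ with $p=m$ or $t\ge4$. For $p=1,\dots,r$, let

$$g_{2p-1}(z)=(N+1)z_p^1+Nz_p^2+z_p^3-N\kappa_p,\qquad g_{2p}(z)=\omega_p(z_p^1+z_p^2-\kappa_p)+z_p^3.$$

Finally, let $g_{2r+1}(z)=\sum_{p\le r}z_p^3-W$. The inequality $g_{2p}\ge0$ is an MIR inequality for the equation $g_{2p-1}=0$.

**Lemma 7.** *Let $z\in\mathbb Z_+^{m\times n}$. For $p\le r$, we have $g_{2p-1}(z)=g_{2p}(z)=0$ if and only if*

$$(z_p^1,z_p^2,z_p^3)\in\{(0,\kappa_p,0),\ (\kappa_p-1,0,\omega_p)\}. \tag{9}$$

*These two choices have capacities $d_p$ and $d_p+\omega_p$. Moreover, if $z$ is sufficient and $g_0(z)=\dots=g_{i-1}(z)=0$, where $0\le i\le2r+1$, then $g_i(z)\ge0$.*

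*Proof.* Suppose $g_{2p-1}(z)=0$, and put $j=\kappa_p-z_p^1-z_p^2$. Then $z_p^1+z_p^3=Nj$, so $j\ge0$. If $j=0$, we obtain the first point of (9), and $g_{2p}(z)=0$. If $j\ge1$, substitution gives

$$g_{2p}(z)=\kappa_p(j-1)+z_p^2\ge0.$$

Equality holds exactly when $j=1$ and $z_p^2=0$, which is the second point of (9). The converse and the two capacities follow by substitution. Since $g_0\ge0$, this also proves the last statement for even $i$.

Let $i=2p-1$ with $p\le r$. By (9), the capacity of the earlier periods exceeds their demand by at most $N$. If $g_{2p-1}(z)\le-1$, the capacity of period $p$ is at most

$$(M+1)(N\kappa_p-1)\le d_p+N^2-M-1<d_p-N.$$

This contradicts sufficiency. For $i=2r+1$, total capacity minus total demand equals $g_{2r+1}(z)$, which is therefore nonnegative. □

**Theorem 6.** *For every fixed $n\ge3$:*

*(i) the convex hull of the above instance has a face that is affinely isomorphic to $\operatorname{conv}\{\nu\in\{0,1\}^r:\sum_p\omega_p\nu_p\ge W\}$;*

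*(ii) MMLS-WB is NP-hard, even with nonnegative costs and without the bounds (2).*

*Proof.* (i) Start with the face on which $s_0=0$ and all capacity constraints in (1) are tight. Its points in $X^{MML}$ correspond exactly to the sufficient $z$. By Lemma 7, imposing $g_0=0,\dots,g_{2r}=0$ one after another gives a chain of faces. On the last of them, all variables are affine functions of $\nu_p=z_p^3/\omega_p$, $p\le r$. By (9), its points in $X^{MML}$ correspond exactly to the vectors $\nu\in\{0,1\}^r$ with $s_m=\sum_p\omega_p\nu_p-W\ge0$.

(ii) We reduce from Subset Sum. Put $\Theta=N^2+1$ and

$$g=\sum_{i=0}^{2r+1}\Theta^{2r+1-i}g_i.$$

Each $g_i$ has nonnegative integer coefficients and an integer constant term of at least $1-\Theta$. Hence $g(z)\ge1-\Theta^{2r+2}$ for all $z\ge0$. Suppose that $z$ is sufficient and that $g_i(z)$ is the first nonzero term. Lemma 7 gives $g_i(z)\ge1$, and so

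$$g(z)\ge\Theta^{2r+1-i}-(\Theta-1)\sum_{j=i+1}^{2r+1}\Theta^{2r+1-j}=1.$$

Now minimize $g(z)+\Theta^{2r+2}s_0$ over $X^{MML}$. Up to a constant, this is an MMLS-WB objective with nonnegative costs of polynomial size. A solution of value at most zero has $s_0<1$. Since capacities and demands are integers, its $z$ is sufficient. Hence all $g_i(z)$ vanish, and by (9) some subset of the numbers $\omega_p$ sums to $W$. Conversely, such a subset gives a solution of value zero. □

**Remark 2.** The same reduction works when $s_0$ is fixed to zero. It also applies to the formulation of [3], in which $s_0$ has no cost. For that formulation, add a first period with zero demand, holding cost $\Theta^{2r+2}$, and no other costs.

**Corollary 2.** *Let $n\ge3$ be fixed.*

*(i) There are instances for which every linear extended formulation of $\operatorname{conv}(X^{MML})$ has $2^{\Omega(\sqrt m)}$ inequalities.*

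*(ii) Unless NP $=$ coNP, no family of valid inequalities of polynomial size whose membership problem is in NP describes $\operatorname{conv}(X^{MML})$ for all instances.*

*Proof.* Pokutta and Van Vyve [22] construct 0-1 knapsack polytopes in dimension $r$ with extension complexity $2^{\Omega(\sqrt r)}$. After complementing the variables, these polytopes occur as faces by Theorem 6(i). Passing to a face does not increase extension complexity, which proves (i).

Part (ii) is the argument of Karp and Papadimitriou [14]. By linear programming duality, such a family would give polynomial size certificates for lower bounds on the optimal value. The reduction in Theorem 6(ii) would then place Subset Sum in coNP. □

## 5. Conclusion and Future Work

We showed that MMLS-WB is polynomially solvable for two module sizes and NP-hard for every fixed number of sizes greater than two. For two sizes, all facets can be separated and recognized in polynomial time, whether or not the $n$-step MIR conditions hold. For three or more sizes, no efficiently certifiable extension of the families in [3, 4, 23] can describe the convex hull in general, unless NP $=$ coNP.

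The exponent of Algorithm 1 is large, and we do not propose it for computation. One direction for future work is a practical algorithm for two sizes. Another is an explicit description of the two-module convex hull, since our separation result relies on the ellipsoid method. We do not know whether this hull has a compact extended formulation.

Our algorithm also leaves open the two-module problem with backlogging. There the cost of an exchange depends on the unknown signs of the intermediate inventories, so the proofs of Lemmas 3 and 5 do not carry over.
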